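\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cav}{cav}

\title{From Approachability Residuals to Brownian Games:\\
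A Central Limit Theorem for Blackwell Approachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell's theorem is a law of large numbers for repeated games with vector
payoffs, with an error of order $\sqrt T$. We prove the corresponding central
limit theorem. In every finite-dimensional game with bi-affine payoffs, the
minimax value of a convex Lipschitz loss $\phi$ of the cumulative payoff
satisfies
\[
  V_T(\phi)=B_T(\phi)+o(\sqrt T).
\]
Here $B_T$ is the value of a Brownian game with the same means and covariances,
given by an explicit parabolic equation. The error is uniform in $\phi$, and no
smoothness, nondegeneracy or uniqueness of optimal actions is assumed. It
follows that minimax regret is $\Lambda\sqrt T+o(\sqrt T)$ for some constant
$\Lambda$ in every affine $\Phi$-regret problem with a symmetric loss set,
including internal and swap regret. The same holds for every approachable
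compact convex target with unique responses in its tight directions. The
theorem also determines the value of every Aumann--Maschler game up to
$o(T^{-1/2})$, and the normalized error term converges in all games with two
states. Finally, we give a finite game and a convex target for which no constant
$\Lambda$ exists, so the general theorem cannot take the form of a limit.
\end{abstract}

\section{Introduction}

Approachability asks how closely an agent can steer the average vector payoff
$\bar r_T$ of a repeated game to a convex target $S$. If the agent can force
each halfspace containing $S$, then $\dist(\bar r_T,S)=O(T^{-1/2})$ is
attainable \cite{blackwell}. The online-learning proofs of this fact select
normals $w_t$ and control the residuals $\ip{w_t}{r_t}-h_S(w_t)$, where $h_S$ is
the support function \cite{abh,shimkin}. Zhao \cite{zhao} writes the distance
exactly as the average residual plus regret per round, and uses this identity
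for sequential tests and controlled stochastic experiments.

These arguments bound the distance reached by a particular strategy. They do
not give the best achievable distance, and the reduction to online learning can
lose an arbitrarily large factor \cite{dann}. Finding the best distance at order
$T^{-1/2}$ is a central limit problem. In its dual form, as the error term of a
repeated game with incomplete information, it goes back to Zamir \cite{zamir}
and Mertens and Zamir \cite{mz}. It has been solved for special classes of
games, reviewed in Section~\ref{sec:earlier}.

This paper treats all bi-affine games and all convex targets. The difficulty is
that the players control the mean of the payoff as well as its fluctuations. On
the central limit scale the mean is multiplied by $\sqrt T$. The rescaled
dynamic programming equation then becomes discontinuous wherever the optimal
actions of the scalar game $\ip wr$ jump, and the usual convergence theory does
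not apply. We show that the optimal normals form a martingale, and that a
martingale can move only tangentially while it stays near such a discontinuity.
This permits a direct comparison of the discrete and Brownian games.

\paragraph{Contributions.}
\begin{enumerate}[(i)]
\item The repeated game and its Brownian counterpart have the same value up to
$o(\sqrt T)$, uniformly over convex Lipschitz losses (Theorem~\ref{thm:main}).
\item The constant $\lim V_T/\sqrt T$ exists under symmetry, or under continuity
of the safe responses (Theorem~\ref{thm:limit}). This covers every affine
$\Phi$-regret problem with a symmetric loss set (Corollary~\ref{cor:regret}).
\item The error term of every Aumann--Maschler game is identified at order
$T^{-1/2}$. After normalization it converges whenever there are two states, and
in two further classes with any number of states (Corollary~\ref{cor:am}).
\item For general convex targets the constant need not exist, even in a finite
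game (Theorem~\ref{thm:counter}).
\end{enumerate}

\section{Two Games}

We describe the two games and then the one-step quantity that governs both. The
Euclidean norm is written $|\cdot|$.

\subsection{The repeated game}

Let $\cX$ and $\cY$ be nonempty compact convex subsets of Euclidean spaces. Let
$r:\cX\times\cY\to\R^d$ be affine in each argument, scaled so that $|r|\le1$.
Let $\cP$ be a nonempty convex set of probability laws on $\cY$. In round $t$:
\begin{enumerate}[(1)]
\item the agent chooses $x_t\in\cX$, knowing the past;
\item Nature chooses $P_t\in\cP$, knowing the past and $x_t$;
\item $Y_t\sim P_t$ is revealed, and the payoff is $r_t=r(x_t,Y_t)$.
\end{enumerate}
If $\cP$ contains all laws, Nature simply chooses $Y_t$, and this is Blackwell's
game. We call it \emph{finite} if, in addition, $\cX$ and $\cY$ are simplices of
mixed actions. A smaller $\cP$ describes a controlled experiment under an
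adaptive composite null, and a singleton $\cX$ describes passive observation.

For a convex $1$-Lipschitz loss $\phi:\R^d\to\R$, let $V_T(\phi)$ be the minimax
value of $\E\phi(\sum_{t\le T}r_t)$. Backward induction gives
\[
  V_T(\phi)=\Psi^T\phi(0),\qquad
  \Psi f(z)=\min_{x\in\cX}\sup_{P\in\cP}\E_Pf\bigl(z+r(x,Y)\bigr).
\]
For $\phi=\dist(\cdot,TS)$, the ratio $V_T(\phi)/T$ is the best achievable
expected distance from $\bar r_T$ to $S$.

Write $\bar\cY$ for the closure of $\{\E_PY:P\in\cP\}$, and put
\[
  v(w)=\min_{x\in\cX}\max_{y\in\bar\cY}\ip{w}{r(x,y)}.
\]
Blackwell's condition for $S$ is $v\le h_S$. We use the minimax theorem in the
following form \cite{fan}: $\min_x$ and $\sup$ commute if the objective is
convex and continuous in $x\in\cX$ and concave in the other variable, which may
range over any convex set.

\subsection{The Brownian game}

Replace each payoff by a diffusion with the same mean and covariance per unit
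time. The resulting dynamic programming equation is
\begin{equation}\label{eq:pde}
  \partial_tf=H(\nabla f,\nabla^2f),\qquad f(0,\cdot)=\phi,
\end{equation}
where
\[
  H(w,X)=\sup_{P\in\cP}\min_{x\in\cX}
  \Bigl\{\ip{w}{\E_Pr(x,Y)}+\tfrac12\tr\bigl(X\Cov_Pr(x,Y)\bigr)\Bigr\}.
\]
The function $H$ is continuous and nondecreasing in $X$. For such equations, a
uniformly continuous viscosity subsolution on $[0,T]\times\R^d$ lies below a
uniformly continuous supersolution if it does so at time zero \cite{ggis}. Hence
\eqref{eq:pde} has at most one uniformly continuous viscosity solution $f$. The
proof of Theorem~\ref{thm:main} constructs it and shows that it is convex in
$z$. We define
\[
  B_T(\phi)=f(T,0).
\]

The two games are joined by operators that take $m$ steps per unit time. With
$\bar r=r(x,\E_PY)$, let
\begin{equation}\label{eq:scheme}
  \Psi_mf(z)=\sup_{P\in\cP}\min_{x\in\cX}
  \E_Pf\Bigl(z+\frac{\bar r}{m}+\frac{r(x,Y)-\bar r}{\sqrt m}\Bigr).
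\end{equation}
For convex $f$, the minimax theorem gives $\Psi_1f=\Psi f$. Letting $m\to\infty$
will give the Brownian game.

\subsection{The one-step residual}

Throughout, $\xi$ is a centered random vector with finitely many values. For
$w\in\R^d$, define
\begin{equation}\label{eq:G}
  G(w,\xi)=\sup\,\min_{x\in\cX}\E\ip{w+\xi}{r(x,Y)},
\end{equation}
where the supremum is over all couplings of $\xi$ with a variable $Y$ whose law
lies in $\cP$. This is the residual that Nature can force when the normal moves
by $\xi$ after the agent has acted. It depends on $\xi$ only through its law. In
Blackwell's game it equals $\min_x\E\max_y\ip{w+\xi}{r(x,y)}$.

Clearly $G(w,0)=v(w)$, and $G(\lambda w,\lambda\xi)=\lambda G(w,\xi)$ for
$\lambda>0$. Moreover,
\begin{align}
  |G(w,\xi)-G(w',\xi')|&\le|w-w'|+\E|\xi-\xi'|,\label{eq:lip}\\
  G(w,\xi')&\le G(w,\xi)\quad\text{if $\xi'$ is a conditional expectation of
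  $\xi$.}\label{eq:mono}
\end{align}
For both statements, take a coupling $(\xi',Y)$ and draw $\xi$ from its
conditional law given $\xi'$, independently of $Y$. In particular,
\begin{equation}\label{eq:sandwich}
  v(w)\le G(w,\xi)\le v(w)+\E|\xi|.
\end{equation}

\section{From a Residual Identity to the Central Limit Theorem}

All martingales below live on finite probability spaces, and the initial
$\sigma$-field $\cF_0$ need not be trivial. We write $\Delta w_k=w_k-w_{k-1}$.
The notation $G_{k-1}(w,\xi)$ means that $G$ is evaluated at the conditional law
of $\xi$ given $\cF_{k-1}$.

Let $\phi^*$ be the convex conjugate of $\phi$. Its domain $W$ is a convex
subset of the unit ball, so every $W$-valued martingale satisfies
$\sum_k\E|\Delta w_k|^2\le1$. For such a martingale $w_0,\dots,w_n$, set
\[
  R_m(w_\cdot)=\frac1m\sum_{k=1}^n\E\,G_{k-1}(w_{k-1},\sqrt m\,\Delta w_k),
  \qquad
  U^m_n(w)=\sup_{\E w_0=w}\bigl\{R_m(w_\cdot)-\E\phi^*(w_n)\bigr\}.
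\]
Mixing two martingales at time zero shows that $U_n^m$ is concave, and
$U_0^m=-\phi^*$ by Jensen's inequality. For $n\ge1$,
\begin{equation}\label{eq:dp}
  U^m_{k+n}(w)=\sup_{\E w_0=w}\bigl\{R_m(w_\cdot)+\E U^m_k(w_n)\bigr\},
\end{equation}
where the martingales have $n$ steps. Conditioning on $\cF_n$ gives ``$\le$''.
For ``$\ge$'', attach a nearly optimal continuation to each atom of $\cF_n$. Its
initial randomization can be included in step $n$, and by \eqref{eq:mono} this
does not lower the residual. Since $|R_m|\le n/m+\sqrt{n/m}$, concavity and
\eqref{eq:dp} give
\begin{equation}\label{eq:time}
  |U^m_{k+n}-U^m_k|\le n/m+\sqrt{n/m}.
\end{equation}

The following identity extends the duality of De Meyer \cite{demeyer-pde} to
the operators \eqref{eq:scheme}.

\begin{proposition}[Residual--value identity]\label{prop:dual}
For all $m\ge1$, $n\ge0$ and $z\in\R^d$,
\[
  \Psi_m^n\phi(z)=\sup_{w\in W}\{\ip wz+U^m_n(w)\}.
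\]
In particular, $\Psi_m^n\phi$ is convex and $1$-Lipschitz, and
$V_T(\phi)=\sup_WU^1_T$.
\end{proposition}

\begin{proof}
The case $n=0$ is $\phi^{**}=\phi$. Assume the formula for $f=\Psi_m^n\phi$. Fix
$P$, and let $Z_x$ be the argument of $f$ in \eqref{eq:scheme}. It is bounded
and affine in $x$. On a compact set, $f$ is a uniform limit of maxima of
finitely many of the functions $\ip w\cdot+U^m_n(w)$. Therefore
\[
  \E f(Z_x)=\sup\E\bigl[\ip{w'}{Z_x}+U_n^m(w')\bigr],
\]
over joint laws of $Y\sim P$ and a finitely valued $w'\in W$. The objective is
affine in $x$ and in the joint law, so this supremum commutes with $\min_x$. Put
$w=\E w'$ and $\xi=\sqrt m(w'-w)$. Then
\[
  \E\ip{w'}{Z_x}=\ip wz+\tfrac1m\E\ip{w+\xi}{r(x,Y)}.
\]
Taking the supremum over $P$ gives
\[
  \Psi_mf(z)=\sup_{w,\xi}\bigl\{\ip wz+\tfrac1mG(w,\xi)
  +\E U_n^m(w+\xi/\sqrt m)\bigr\}.
\]
Allowing $w$ to be random does not change the supremum, so \eqref{eq:dp}
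completes the induction.
\end{proof}

It remains to show that $U^m_{mT}$ hardly depends on $m$. We will cut time into
blocks, freeze the first argument of $G$ in each block, and change the number of
steps inside the block. Freezing is the delicate part. Over a block of duration
$N$ the normal typically moves by $\sqrt{N/T}$, so \eqref{eq:lip} alone gives a
total error of order $\sqrt{NT}$.

\subsection{Martingale normals move tangentially}

For $(x,y)\in\cX\times\bar\cY$, define the duality gap
\[
  g(w;x,y)=\max_{y'\in\bar\cY}\ip w{r(x,y')}-\min_{x'\in\cX}\ip w{r(x',y)}\ge0.
\]
Let $D_\delta(w)=\{r(x,y):g(w;x,y)\le\delta\}$ be the set of vector payoffs at
approximate saddle points. Its width in direction $u$ is the seminorm
\[
  \omega_\delta(w,u)=\max_{a,a'\in D_\delta(w)}\ip u{a-a'}.
\]
Fix a point $a(w)\in D_0(w)$ for each $w$.

\begin{lemma}[Linearization]\label{lem:linear}
For all $w,u,\xi$ and $\delta>0$,
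\[
  \bigl|G(w+u,\xi)-G(w,\xi)-\ip u{a(w)}\bigr|
  \le\omega_\delta(w,u)+\frac4\delta\,|u|\,(|u|+\E|\xi|).
\]
\end{lemma}

\begin{proof}
The left side is at most $2|u|$, so we may assume $|u|+\E|\xi|\le\delta/2$. Each
coupling in \eqref{eq:G} determines $y=\E Y$ and the affine function
$c(x)=\E\ip\xi{r(x,Y)}$, with $|c|\le\E|\xi|$. The closure of the set of pairs
$(y,c)$ is compact and convex, and projects onto $\bar\cY$. For $s\in\{0,1\}$,
the number $G^s=G(w+su,\xi)$ is the value of the game with payoff
$\ip{w+su}{r(x,y)}+c(x)$. Let $(x_s,(y_s,c_s))$ be a saddle point. The saddle
inequalities give
\begin{equation}\label{eq:envelope}
  \ip u{r(x_1,y_0)}\le G^1-G^0\le\ip u{r(x_0,y_1)}.
\end{equation}
They also give
\[
  \max_y\ip w{r(x_s,y)}\le G^s+s|u|+\E|\xi|,\qquad
  \min_x\ip w{r(x,y_s)}\ge G^s-s|u|-\E|\xi|.
\]
Since $|G^1-G^0|\le|u|$, both $(x_1,y_0)$ and $(x_0,y_1)$ have gap at most
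$2(|u|+\E|\xi|)\le\delta$ at $w$. Both payoffs in \eqref{eq:envelope} therefore
lie in $D_\delta(w)$, as does $a(w)$.
\end{proof}

The width can be of order $|u|$, and a martingale can spend a positive fraction
of its time at points where this occurs. The next lemma shows that the width in
the direction of its own increments is nevertheless negligible.

\begin{lemma}[Tangency]\label{lem:tangent}
For every $\eta>0$ there are $\delta>0$ and $L_0$ such that every martingale
$w_0,\dots,w_L$ in the unit ball with $L\ge L_0$ satisfies
\[
  \sum_{b=1}^L\E\,\omega_\delta(w_{b-1},\Delta w_b)\le\eta\sqrt L.
\]
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/2)$. Constants denoted by $C$ depend only on $d$.

\emph{Step 1: a constraint on pairs of normals.}
Cover $\cX\times\bar\cY$ by compact product subsets $Q_1,\dots,Q_I$ such that
$|r-a_i|\le\eps$ on $Q_i$, for some vectors with $|a_i|\le1$. The functions
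$g_i(w)=\min_{Q_i}g(w;\cdot)$ are $2$-Lipschitz. Let $(x,y)$ attain $g_i(w)$ and
let $(x',y')$ attain $g_i(w')$. Then $(x,y')\in Q_i$, and
\[
  \ip w{r(x,y')}\le v(w)+g_i(w),\qquad \ip{w'}{r(x,y')}\ge v(w')-g_i(w').
\]
Subtracting, and then exchanging $w$ and $w'$, we obtain
\begin{equation}\label{eq:pair}
  \bigl|v(w')-v(w)-\ip{w'-w}{a_i}\bigr|\le\eps|w'-w|+g_i(w)+g_i(w').
\end{equation}

\emph{Step 2: a scale on which the active indices are stable.}
Put $j_0=\lceil I\eps^{-6}\rceil$, $\delta=\eps^{4j_0}$ and
$L_0=\eps^{-6}\delta^{-2}$. Extend the martingale by $w_b=w_L$ for $b>L$, and
let $\tau$ be independent and uniform on $\{0,\dots,L-1\}$. The intervals
$(\eps^{4j+4},\eps^{4j}]$, $0\le j<j_0$, are disjoint. Hence one of the numbers
$\rho=\eps^{4j}$ satisfies
\begin{equation}\label{eq:gap}
  \Pp\bigl(\eps^4\rho<g_i(w_\tau)\le\rho\text{ for some }i\bigr)\le\eps^6.
\end{equation}
Let $n=\lfloor\eps^6\rho^2L\rfloor\ge1$ and $\theta=n/L$, so that
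$\eps^6\rho^2/2\le\theta\le\eps^6\rho^2$. Define
\[
  A_b=\{i:g_i(w_b)\le\eps^4\rho\},\qquad
  q_b(u)=\max_{i,i'\in A_b}\ip u{a_i-a_{i'}}\le2|u|.
\]
Since $\delta\le\eps^4\rho$,
\begin{equation}\label{eq:omegaq}
  \omega_\delta(w_b,u)\le q_b(u)+2\eps|u|.
\end{equation}

Let $0\le k\le n$. Orthogonality of the increments gives
$\E|w_{\tau+k}-w_\tau|^2\le\theta$, and the laws of $\tau$ and $\tau+k$ differ
by at most $\theta$ in total variation. If $A_{\tau+k}\ne A_\tau$, then either
the event in \eqref{eq:gap} occurs at one of the two times, or
$|w_{\tau+k}-w_\tau|\ge\rho/4$. Thus
\begin{equation}\label{eq:stable}
  \Pp(A_{\tau+k}\ne A_\tau)\le2\eps^6+\theta+16\theta/\rho^2\le19\eps^6.
\end{equation}

\emph{Step 3: from displacements to increments.}
Let $\Xi=w_{\tau+n}-w_\tau$. On $\{A_{\tau+n}=A_\tau\}$, apply \eqref{eq:pair}
to two active indices and subtract. This gives
$q_\tau(\Xi)\le2\eps|\Xi|+4\eps^4\rho$. On the complement use H\"older's
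inequality and \eqref{eq:stable}. Then
\[
  \|q_\tau(\Xi)\|_{3/2}
  \le2\eps\sqrt\theta+4\eps^4\rho+2\sqrt\theta\,(19\eps^6)^{1/6}
  \le C\eps\sqrt\theta.
\]
Conditionally on $\tau$ and $\cF_\tau$, the seminorm $q_\tau$ is fixed. By
John's theorem it is within a factor $\sqrt d$ of a Euclidean seminorm.
Burkholder's inequality \cite{burkholder} bounds the $L^{3/2}$ norm of the
square function of a martingale by a constant times that of its terminal value.
Applying it conditionally and coordinatewise gives
\[
  \sum_{k=1}^n\E q_\tau(\Delta w_{\tau+k})
  \le\sqrt n\,\Bigl\|\Bigl(\sum_{k=1}^nq_\tau(\Delta w_{\tau+k})^2\Bigr)^{1/2}
  \Bigr\|_{3/2}
  \le C\sqrt n\,\|q_\tau(\Xi)\|_{3/2}\le\frac{C\eps n}{\sqrt L}.
\]
We have $\E|\Delta w_{\tau+k}|^2\le1/L$. By \eqref{eq:stable} and
Cauchy--Schwarz, replacing $q_\tau$ by $q_{\tau+k-1}$ changes each term on the
left by at most $C\eps^3/\sqrt L$. So for some $1\le k\le n$,
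\[
  \sum_{b=k}^L\E q_{b-1}(\Delta w_b)
  =L\,\E q_{\tau+k-1}(\Delta w_{\tau+k})\le C\eps\sqrt L.
\]
The terms with $b<k$ contribute at most $2\sqrt n\le2\eps^3\sqrt L$. By
\eqref{eq:omegaq}, the sum in the lemma is at most $C\eps\sqrt L$. Choose
$\eps$ so that $C\eps\le\eta$.
\end{proof}

\subsection{Changing the time step in a frozen block}

Fix $w\in\R^d$ and write $\gamma(\xi)=G(w,\xi)-v(w)$. For a martingale $M$ in
$\R^d$ with $n$ steps, define
\[
  J_w(M)=\frac1n\sum_{k=1}^n\E\,\gamma_{k-1}(\sqrt n\,\Delta M_k).
\]
The next lemma is a uniform version, for functionals that need not be
homogeneous, of the maximal variation theorems of De Meyer \cite{demeyer-price}
and Gensbittel \cite{gensbittel}. The smoothing step follows Krylov
\cite{krylov}. The terminal law is preserved exactly, so that changing one block
will not disturb the next.

\begin{lemma}[Block replacement]\label{lem:block}
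For every $\eta\in(0,1)$ there is $N$, independent of $w$, with the following
property. If $n,n'\ge N$ and $M$ is a martingale with $n$ steps and $M_0=0$,
then some martingale $M'$ with $n'$ steps has the same terminal law and
satisfies
\[
  J_w(M')\ge J_w(M)-\eta\,(1+\E|M_n|^2).
\]
\end{lemma}

\begin{proof}
Put $K=4/\eta$ and $J=J_w$. Let $\pi$ be the law of $M_n$, with finite support
$E$.

\emph{Step 1: relaxing the terminal constraint.}
For a law $\pi'$ on $E$, let
\[
  \Theta(\pi')=\sup\bigl\{J(M')-K\E|M'_{n'}-Z|^2\bigr\},
\]
over centered martingales $M'$ with $n'$ steps and $\cF_{n'}$-measurable
$Z\sim\pi'$. It is finite because $J(M')\le\|M'_{n'}\|_2$, and concave by mixing
at time zero. Since $\pi$ has full support on $E$, there is $\beta:E\to\R$ such
that $\pi$ maximizes $\Theta(\pi')+\int\beta\,d\pi'$. Set
$\psi(z)=\max_{a\in E}\{\beta(a)-K|z-a|^2\}$ and
\[
  F_k(z)=\sup\Bigl\{\frac1{n'}\sum_{j=1}^k
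  \E\min\bigl(K,\gamma_{j-1}(\sqrt{n'}\,\Delta M'_j)\bigr)
  +\E\psi(z+M'_k)\Bigr\},
\]
over centered martingales with $k$ steps. Then
\begin{equation}\label{eq:ends}
  F_{n'}(0)\le\Theta(\pi)+\textstyle\int\beta\,d\pi,\qquad
  \E F_0(M_n)\ge\int\beta\,d\pi.
\end{equation}

Each $F_k$ is concave, by mixing at time zero. Also $F_k+K|\cdot|^2$ is convex,
as a supremum of convex functions. Adding an idle first step, or deleting the
first step, shows that $0\le F_{k+1}-F_k\le K/n'$. Interpolate linearly between
the times $k/n'$ to obtain $F(t,z)$ for $t\ge0$. As in \eqref{eq:dp},
\begin{equation}\label{eq:super}
  F(t+1/n',z)\ge\gamma(\xi)/n'+\E F(t,z+\xi/\sqrt{n'})
  \qquad\text{whenever }|\xi|\le K.
\end{equation}

\emph{Step 2: changing the step size.}
Let $\tilde F(t,z)$ be the average of $F(t+s,z+a)$ against a fixed smooth
density supported in $[0,K^{-2}]\times\{|a|\le K^{-1}\}$ and even in $a$. It is
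concave in $z$ and satisfies \eqref{eq:super}. We have $0\le\partial_tF\le K$
and $-2KI\preceq\nabla^2F\preceq0$. Therefore $|\tilde F-F|\le1/K$, and
$\partial_t^2\tilde F$ and $\nabla^3\tilde F$ are bounded in terms of $K$ and
$d$ alone. For $|\xi|\le K$ and $0<s\le1$, Taylor's formula gives
\[
  \Bigl|\frac{\tilde F(t+s,z)-\E\tilde F(t,z+\sqrt s\,\xi)}{s}
  -\partial_t\tilde F(t,z)+\tfrac12\E\,\xi^\top\nabla^2\tilde F(t,z)\,\xi\Bigr|
  \le C_K\sqrt s.
\]
Apply this with $s=1/n'$ and with $s=1/n$. Then \eqref{eq:super} yields
\begin{equation}\label{eq:super2}
  \tilde F(t+1/n,z)\ge\frac{\gamma(\xi)-2C_K/\sqrt N}{n}
  +\E\tilde F(t,z+\xi/\sqrt n).
\end{equation}

By Appendix~\ref{app:trunc}, every $\xi$ has a conditional expectation
$\xi^\circ$ with $|\xi^\circ|\le K$ and $\E|\xi-\xi^\circ|\le\eta\E|\xi|^2$.
Apply \eqref{eq:super2} to $\xi^\circ$, and use \eqref{eq:lip} and the concavity
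of $\tilde F$. This extends \eqref{eq:super2} to all $\xi$, with $\gamma(\xi)$
replaced by $\gamma(\xi)-\eta\E|\xi|^2$. Summing along $M$ and using
\eqref{eq:ends}, we obtain
\[
  \Theta(\pi)\ge J(M)-\eta\E|M_n|^2-2/K-2C_K/\sqrt N.
\]

\emph{Step 3: restoring the terminal law.}
Given a pair $(M',Z)$ with $Z\sim\pi$, the martingale $M''_k=\E[Z\mid\cF_k]$ has
terminal law $\pi$. By \eqref{eq:lip} and orthogonality of increments,
\[
  J(M'')\ge J(M')-\|M'_{n'}-Z\|_2\ge J(M')-K\E|M'_{n'}-Z|^2-\frac1{4K}.
\]
Choose $N$ with $2C_K/\sqrt N\le\eta/4$, and take $(M',Z)$ nearly optimal for
$\Theta(\pi)$. Since $2/K+1/(4K)+\eta/4<\eta$, the martingale $M''$ has the
required properties.
\end{proof}

\subsection{The invariance principle}

\begin{proposition}[Independence of the time step]\label{prop:transfer}
There is a sequence $\eta_T\to0$, depending only on the game, such that
\[
  \sup_W\bigl|U^m_{mT}-U^{m'}_{m'T}\bigr|\le\eta_T\sqrt T
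\]
for all $m,m'\ge1$ and all convex $1$-Lipschitz $\phi$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$ and take $N$ from Lemma~\ref{lem:block}. Take $\delta$ and
$L_0$ from Lemma~\ref{lem:tangent}, applied with $\eta/\sqrt N$. Suppose first
that $T=NL$ with $L\ge L_0$.

Let $(w+u_k)_{k\le mN}$ be a martingale, with $w$ deterministic and $\E u_0=0$.
Let $\Xi$ be the terminal value of $u$, and put $\xi_k=\sqrt m\,\Delta u_k$. By
homogeneity,
\[
  \frac1m\sum_{k=1}^{mN}\E G_{k-1}(w,\xi_k)
  =Nv(w)+\frac N{\sqrt T}J_{\sqrt Tw}(\sqrt L\,u).
\]
Apply Lemma~\ref{lem:linear} to each term of $R_m(w+u_\cdot)$. The linear terms
have mean zero. By Jensen's inequality,
$\E\omega_\delta(w,u_k)\le\E\omega_\delta(w,\Xi)$ and
$\E|u_k|^2\le\E|\Xi|^2$. Also $m^{-1}\sum_k\E|\xi_k|^2\le\E|\Xi|^2$. Hence
\begin{equation}\label{eq:frozen}
  \Bigl|R_m(w+u_\cdot)-Nv(w)-\frac N{\sqrt T}J_{\sqrt Tw}(\sqrt L\,u)\Bigr|
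  \le N\E\omega_\delta(w,\Xi)+\frac{8N}\delta\E|\Xi|^2.
\end{equation}
The right side depends only on $w$ and the law of $\Xi$, and the same bound
holds with $m'$ in place of $m$.

Now take any $W$-valued martingale with $mT$ steps, and put
$\bar w_b=w_{bmN}$. Condition on an atom at the start of block $b$, and apply
Lemma~\ref{lem:block} with $n=mN$ and $n'=m'N$. This gives a block of $m'N$
steps with the same terminal law. It stays in $W$ because $W$ is convex. By
\eqref{eq:frozen}, its residual $R_{m'}$ falls short of the residual $R_m$ of
the original block by at most the conditional expectation of
\[
  e_b=\frac{N\eta}{\sqrt T}\bigl(1+L|\Delta\bar w_b|^2\bigr)
  +2N\omega_\delta(\bar w_{b-1},\Delta\bar w_b)
  +\frac{16N}\delta|\Delta\bar w_b|^2.
\]
Insert each new block in \eqref{eq:dp} for $U^{m'}$, take expectations, and sum
over $b$. By concavity,
\[
  U^{m'}_{m'T}(\E w_0)\ge R_m(w_\cdot)-\E\phi^*(w_{mT})-\sum_{b=1}^L\E e_b.
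\]
Lemma~\ref{lem:tangent}, applied to $(\bar w_b)$, gives
$\sum_b\E e_b\le4\eta\sqrt T+16N/\delta$. Take the supremum over martingales
with a given mean, and then exchange $m$ and $m'$.

For general $T$, rounding down to a multiple of $N$ costs at most $4N$ by
\eqref{eq:time}. Since $\eta$ was arbitrary, the result follows.
\end{proof}

\begin{theorem}[Central limit theorem for approachability]\label{thm:main}
For every game $(\cX,\cY,r,\cP)$ as above,
\[
  \lim_{T\to\infty}\ \sup_\phi\ \frac{|V_T(\phi)-B_T(\phi)|}{\sqrt T}=0,
\]
where the supremum is over all convex $1$-Lipschitz $\phi:\R^d\to\R$. In
particular, for every nonempty closed convex $S$, the minimax expected distance
from $\bar r_T$ to $S$ is
\[
  T^{-1}B_T\bigl(\dist(\cdot,TS)\bigr)+o(T^{-1/2}).
\]
\end{theorem}

\begin{proof}
Let $f_m(t,z)=\Psi_m^{\lfloor mt\rfloor}\phi(z)$. By
Proposition~\ref{prop:dual} and \eqref{eq:time}, every subsequence has a locally
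uniformly convergent subsequence. Each limit equals $\phi$ at time zero, is
convex and $1$-Lipschitz in $z$, and has modulus of continuity $s+\sqrt s$ in
time.

The operators $\Psi_m$ are monotone and commute with the addition of constants.
Their increments have size $O(m^{-1/2})$. For smooth $\chi$, Taylor's formula
gives $m(\Psi_m\chi-\chi)\to H(\nabla\chi,\nabla^2\chi)$ locally uniformly. A
locally uniform limit of a monotone and consistent scheme is a viscosity
solution \cite{bs}. By uniqueness, $f_m$ converges to the solution $f$ of
\eqref{eq:pde}.

Propositions~\ref{prop:dual} and~\ref{prop:transfer} give
$|V_T(\phi)-f_m(T,0)|\le\eta_T\sqrt T$ for every $m$. Let $m\to\infty$.
\end{proof}

\section{Sharp Constants}

We now take $\phi=h_W$, where $W$ is a compact convex subset of the unit ball
with $\max_Wv=0$. Then $\phi^*=0$ on $W$. Proposition~\ref{prop:dual} and
\eqref{eq:sandwich} give $0\le V_T(h_W)\le\sqrt T$. As in \cite{zhao}, the safe
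responses to a normal $w\in W$ form the nonempty set
\[
  \cA_0(w)=\Bigl\{x\in\cX:\max_{y\in\bar\cY}\ip w{r(x,y)}\le0\Bigr\}.
\]
The map $\cA_0$ is lower semicontinuous at $w$ if every $x\in\cA_0(w)$ satisfies
$\dist(x,\cA_0(w'))\to0$ as $w'\to w$ in $W$. This holds if $v(w)<0$, by mixing
with a strictly safe action. It also holds if $\cA_0(w)$ is a singleton, because
the graph of $\cA_0$ is compact.

\subsection{Existence of the limit}

\begin{theorem}[Sharp $\sqrt T$ asymptotics]\label{thm:limit}
The limit
\[
  \Lambda=\lim_{T\to\infty}\frac{V_T(h_W)}{\sqrt T}
  =\lim_{T\to\infty}\frac{B_T(h_W)}{\sqrt T}
\]
exists under each of the following conditions.
\begin{enumerate}[(a)]
\item The payoff is linear in $y$, and $\cY$ and $\cP$ are invariant under
$y\mapsto-y$.
\item The map $\cA_0$ is lower semicontinuous outside a finite subset of $W$.
\item The game is finite, $v=0$ on $W$, and Nature has a unique optimal mixed
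action in the scalar game $\ip wr$ for all $w$ outside a finite subset of $W$.
\end{enumerate}
Under (a), $\Lambda=\sup_TB_T(h_W)/\sqrt T$. Under (b) or (c),
$U^1_T(w)/\sqrt T$ also converges at every $w$ in the convex hull of
$W\cap\{v=0\}$.
\end{theorem}

\begin{proof}
\emph{Condition (a).}
The function $f^\lambda(t,z)=\lambda^{-1}f(\lambda^2t,\lambda z)$ solves
\[
  \partial_tf^\lambda=H(\lambda\nabla f^\lambda,\nabla^2f^\lambda),
  \qquad f^\lambda(0,\cdot)=h_W.
\]
Let $\lambda'\ge\lambda>0$. Mixing a law $P$ with its reflection, we can
multiply the mean payoff by $\lambda/\lambda'$ for every $x$ while keeping its
second moment. This can only increase the covariance. Hence
$H(\lambda'w,X)\ge H(\lambda w,X)$ for $X\succeq0$.

A test function touching the convex function $f^\lambda$ from above has a
positive semidefinite spatial Hessian. So $f^\lambda$ is a subsolution of the
equation for $\lambda'$, and $f^\lambda\le f^{\lambda'}$. Thus
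$B_T(h_W)/\sqrt T=f^{\sqrt T}(1,0)$ is nondecreasing in $T$, and
Theorem~\ref{thm:main} gives the claim.

\emph{Conditions (b) and (c): one step.}
Fix $\eps>0$, and let $O$ be the open $\eps$-neighborhood of the exceptional
finite set. We claim that there is $\delta>0$ such that, for all $w\in W$, all
$\xi$ and all $\lambda'\ge\lambda>0$,
\begin{equation}\label{eq:dilute}
  \pm\bigl(G(\lambda'w,\xi)-G(\lambda w,\xi)\bigr)
  \le2\eps\|\xi\|_2+\frac{2\E|\xi|^2}{\lambda\delta}
  +2\,\mathbf 1_O(w)\,\E|\xi|,
\end{equation}
with sign $+$ under (b) and sign $-$ under (c). Put $\theta=\lambda/\lambda'$.

Under (b), compactness of $W\setminus O$ and lower semicontinuity give $\delta$
with the following property. If $w\in W\setminus O$ and
$\max_{\bar\cY}\ip w{r(x,\cdot)}\le\delta$, then some $x_0\in\cA_0(w)$ satisfies
$\max_\cY|r(x,\cdot)-r(x_0,\cdot)|\le\eps$.

Let $x$ be optimal for the agent in $G(\lambda w,\xi)$. Taking $Y$ independent
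of $\xi$ and using \eqref{eq:sandwich} gives
$\max_{\bar\cY}\ip w{r(x,\cdot)}\le\E|\xi|/\lambda$. For any $x_0\in\cA_0(w)$,
the action $\theta x+(1-\theta)x_0$ shows that
\[
  G(\lambda'w,\xi)\le G(\lambda w,\xi)
  +\E|\xi|\,\max_\cY|r(x,\cdot)-r(x_0,\cdot)|.
\]
The maximum is always at most $2$. It can be made at most $\eps$ unless $w\in O$
or $\E|\xi|>\lambda\delta$. This proves \eqref{eq:dilute} under (b).

Under (c), compactness and uniqueness give $\delta$ such that, for
$w\in W\setminus O$, every $\delta$-optimal action of Nature is within $\eps^2$
of the optimal one in total variation. Take a coupling $(\xi,Y)$ attaining
$G(\lambda w,\xi)$, with $Y$ a pure action. Since $G(\lambda w,\xi)\ge0$, the
law of $Y$ is $(\E|\xi|/\lambda)$-optimal in $\ip wr$. Couple $Y$ maximally with
a pure action $Y_0$ whose law is optimal. Playing $Y$ with probability $\theta$
and $Y_0$ otherwise gives
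\[
  G(\lambda'w,\xi)\ge G(\lambda w,\xi)
  -2\E\bigl[|\xi|\mathbf 1\{Y\ne Y_0\}\bigr].
\]
Here $\Pp(Y\ne Y_0)\le\eps^2$ unless $w\in O$ or $\E|\xi|>\lambda\delta$.
Cauchy--Schwarz proves \eqref{eq:dilute} under (c).

\emph{Conditions (b) and (c): conclusion.}
Take a $W$-valued martingale with $n=mT$ steps, and let
$\xi_k=\sqrt n\,\Delta w_k$. By homogeneity,
\[
  \frac{R_1}{\sqrt{mT}}=\frac1n\sum_k\E G_{k-1}(\sqrt{mT}\,w_{k-1},\xi_k),
  \qquad
  \frac{R_m}{\sqrt T}=\frac1n\sum_k\E G_{k-1}(\sqrt T\,w_{k-1},\xi_k).
\]
Now \eqref{eq:dilute} and Appendix~\ref{app:local} give
\[
  \pm\Bigl(\frac{R_1}{\sqrt{mT}}-\frac{R_m}{\sqrt T}\Bigr)
  \le2\eps+\frac2{\delta\sqrt T}+C\bigl(\sqrt\eps+T^{-1/2}\bigr),
\]
where $C$ depends only on the number of exceptional points.

Let $a_T$ be $V_T(h_W)$, or $U_T^1(w)$ for $w$ as in the statement. In both
cases $0\le a_T\le\sqrt T$. Since $\eps$ was arbitrary,
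Proposition~\ref{prop:transfer} yields
\[
  \pm\bigl(a_{mT}/\sqrt{mT}-a_T/\sqrt T\bigr)\le o(1)
  \quad\text{as $T\to\infty$, uniformly in $m$.}
\]
Also $|a_{T+1}-a_T|\le2$ by \eqref{eq:time}. Letting $m\to\infty$ and then
$T\to\infty$ shows that the upper and lower limits of $a_T/\sqrt T$ agree.
\end{proof}

\subsection{Convex targets and regret}

\begin{corollary}[Optimal approachability radius]\label{cor:target}
Let $S$ be compact and convex, with $v\le h_S$. Suppose that the agent's optimal
action in $\ip wr$ is unique for every $w\ne0$ with $v(w)=h_S(w)$. Then, for any
norm, there is a constant $\Lambda$ such that the minimax expected distance from
$\bar r_T$ to $S$ is $(\Lambda+o(1))/\sqrt T$.
\end{corollary}

\begin{proof}
Append the coordinate $-1$ to the payoff. With $\|\cdot\|_*$ the dual norm and
$c_0$ large, let
\[
  W=\{(w,c):\|w\|_*\le1,\ h_S(w)\le c\le c_0\}.
\]
Then $h_W(z,-T)=\dist(z,TS)$. The scalar value is $v(w)-c\le0$, with equality at
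the origin. At every other point of $W$, either this value is negative or the
safe response is unique. After rescaling, Theorem~\ref{thm:limit}(b) applies.
\end{proof}

\begin{corollary}[Minimax $\Phi$-regret]\label{cor:regret}
Let $\cX,\cY\subset\R^n$ be compact and convex, with $\cY=-\cY$. Let $\Phi$ be a
compact convex set of affine maps of $\R^n$, each with a fixed point in $\cX$.
Then there is a constant $\Lambda$ such that the minimax value of
\[
  \max_{F\in\Phi}\sum_{t=1}^T\ip{x_t-F(x_t)}{y_t}
\]
is $\Lambda\sqrt T+o(\sqrt T)$. This includes external, internal and swap regret
with any number of actions and losses in $[0,1]$.
\end{corollary}

\begin{proof}
Take $r(x,y)=(yx^\top,y)$, and let $W$ consist of the pairs $(I-A,-b)$ for
$F(x)=Ax+b$ in $\Phi$. The regret is $h_W(\sum_tr_t)$. The fixed points give
$v\le0$ on $W$, and the loss $y=0$ gives $v\ge0$. After rescaling,
Theorem~\ref{thm:limit}(a) applies. For maps of the simplex into itself,
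subtracting $1/2$ from every loss leaves the regret unchanged and makes the loss
set symmetric.
\end{proof}

\subsection{Repeated games with incomplete information}

In an Aumann--Maschler game, a state $k\in\{1,\dots,d\}$ is drawn once from a
prior $p$ and shown only to Nature. The players then repeat a finite game in
which the agent pays $r^k(i,j)$, and moves are observed. Let $\val_T(p)$ be the
value per round. On the simplex, $v(w)$ is the value of the average game
$\sum_kw_kr^k$. The theorem of Aumann and Maschler \cite{am} states that
$\val_T(p)=\cav v(p)+O(T^{-1/2})$, where $\cav v$ is the concave envelope of $v$
on the simplex.

\begin{corollary}[The Aumann--Maschler error term]\label{cor:am}
Let $f$ solve \eqref{eq:pde} with $\phi(z)=\max_kz_k$. In every such game,
uniformly in $p$,
\[
  \val_T(p)=\frac1T\inf_z\{f(T,z)-\ip pz\}+o(T^{-1/2}).
\]
Moreover, $\sqrt T\,(\val_T(p)-\cav v(p))$ converges for every $p$ in each of
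the following cases:
\begin{enumerate}[(i)]
\item there are two states;
\item the agent has a unique optimal action in every average game;
\item $v$ is affine on the simplex, and Nature has a unique optimal action in
every average game.
\end{enumerate}
\end{corollary}

\begin{proof}
De Meyer's duality and dual recursive formula \cite{demeyer-pde} (see also
\cite[Chapter~3]{sorin}) state that
\[
  T\val_T(p)=\inf_z\{\Psi^T\phi(z)-\ip pz\}.
\]
Theorem~\ref{thm:main}, applied to all translates of $\phi$, gives the first
claim.

For the second, discard the states of probability zero. By
Proposition~\ref{prop:dual} and concavity, $T\val_T(p)=U_T^1(p)$. Choose $\ell$
such that $\ip\cdot\ell$ supports $\cav v$ at $p$, replace $r^k$ by
$r^k-\ell_k$, and rescale. Now $\max_Wv=0=\cav v(p)$, so $p$ is a convex
combination of zeros of $v$. Cases (ii) and (iii) follow from parts (b) and (c)
of Theorem~\ref{thm:limit}.

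In case (i), $W$ is a segment and the graph of $\cA_0$ is semialgebraic. By
Hardt's triviality theorem \cite{hardt}, after removing finitely many points of
$W$ the graph is, over each remaining interval, fiberwise homeomorphic to a
product. There is then a continuous selection through each of its points, so
condition (b) holds.
\end{proof}

\section{Scope of the Limit Theory}

\subsection{Three earlier lines of work}\label{sec:earlier}

The closest results concern incomplete information. Zamir \cite{zamir} showed
that the error term can have order $T^{-1/2}$, and Mertens and Zamir \cite{mz}
found a normal density in its limit for a two-state example. De Meyer
\cite{demeyer-pde,demeyer-clt} introduced the dual game, related it to a partial
differential equation, and explained the Gaussian limit for a class of games
with $v=0$ and a special structure of optimal actions. De Meyer
\cite{demeyer-price} and Gensbittel \cite{gensbittel} solved martingale problems
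whose one-step reward is a homogeneous functional of the law of the increment.
In a general game the reward also depends on the position of the martingale, on
a scale as small as one step. Lemmas~\ref{lem:linear} and~\ref{lem:tangent}
control that dependence.

A second line is the central limit theorem under sublinear expectations
\cite{peng,krylov}. There the uncertain mean is scaled by $1/T$ and the noise by
$1/\sqrt T$, and the limit equation is continuous. This corresponds to letting
$m\to\infty$ with the horizon fixed. In approachability the mean and the noise
have the same scaling, so an estimate that is uniform down to $m=1$ is needed.

The third line is online learning. Perchet and Mannor \cite{pm} study when the
order of the approachability rate is $T^{-1}$ and when it is $T^{-1/2}$. Drenska
and Kohn \cite{dk} derive a limit equation for prediction with expert advice, so
that case of Corollary~\ref{cor:regret} is not new. For a restricted adversary,
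Bayraktar, Ekren and Zhang \cite{bez} obtain upper and lower bounds without a
comparison principle. Dann et al.\ \cite{dann} define the rate of a general
approachability instance as the limit of its minimax loss divided by $\sqrt T$.
Corollary~\ref{cor:regret} proves that this limit exists for their regret
instances with symmetric loss sets, whether or not the maps in $\Phi$ preserve
$\cX$. We now show that it need not exist in general.

\subsection{A target with no limiting constant}

\begin{theorem}[Oscillation]\label{thm:counter}
There are a finite game with payoffs in $\R^3$ and an approachable closed convex
set $S$ such that $V_T=V_T(\dist(\cdot,TS))$ satisfies
\[
  0=\liminf_{T\to\infty}\frac{V_T}{\sqrt T}
  <\limsup_{T\to\infty}\frac{V_T}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
We omit the normalizations, which do not affect Proposition~\ref{prop:dual}.
Take $\cX=[0,1]^2\times[-1,1]$ and $\cY=[0,1]\times[-1,1]$, allow all laws, and
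set
\[
  r(x,y)=\bigl((1-x_1)y_2,\ \ x_1y_1+x_2,\ \ -x_2y_1-x_3y_2\bigr).
\]
This is equivalent to the finite game whose pure actions are the vertices. For
$w=(s,u,1)$ with $|s|\le1$ and $0\le u\le1$,
\begin{equation}\label{eq:example}
  \max_y\ip w{r(x,y)}=|(1-x_1)s-x_3|+(ux_1-x_2)_++ux_2.
\end{equation}
In particular, $v(w)=0$.

Let $\alpha_k=2^{-4^k}$ for $k\ge0$. Let $c$ be the piecewise linear interpolant
of $u^3$ at $0$, $1$ and the points $\alpha_k$. It is convex and increasing. Put
\[
  \phi_T(z)=\max_{s,u}\{sz_1+uz_2+z_3-Tc(u)\},\qquad S=\{\phi_1\le0\}.
\]
Then $(\phi_T)_+/\sqrt3\le\dist(\cdot,TS)\le(\phi_T)_+$. The game is
deterministic, so it suffices to estimate $V_T(\phi_T)$. By
Proposition~\ref{prop:dual},
\[
  V_T(\phi_T)=\sup\{R_1(w_\cdot)-T\E c(u_T)\},
\]
over martingales $w_t=(s_t,u_t,1)$. This is $O(\sqrt T)$ by
\eqref{eq:sandwich}, so $S$ is approachable.

\emph{Horizons with a large value.}
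Let $T=\alpha_k^{-4}$ and $h=\alpha_k^2$. Keep $u_t=\alpha_k$, and let $s_t$ be
a symmetric walk from $0$ with steps $\pm h$, absorbed at $\pm1$ at time
$\sigma$. Before absorption, the first term of \eqref{eq:example} has
conditional mean at least $(1-x_1)h$. The other two sum to at least
$x_1\alpha_k^2=x_1h$. Hence $R_1\ge h\,\E\min(\sigma,T)$. This expectation is at
least $T\Pp(\sigma>T)$. It also equals $T\E s_T^2\ge T\Pp(\sigma\le T)$, so it
is at least $T/2$. Therefore
\[
  V_T(\phi_T)\ge\tfrac12\sqrt T-T\alpha_k^3=\tfrac12\sqrt T-T^{1/4}.
\]

\emph{Horizons with a small value.}
Fix $\theta\in(0,1/2]$ and any martingale. When $u_{t-1}\le\theta$, use
$x=(1,u_{t-1}+\theta,0)$ in \eqref{eq:example}. The residual is at most
$\E[(\Delta u_t)^2\mid\cF_{t-1}]/\theta+2\theta^2$. These steps contribute at
most $1/\theta+2T\theta^2$.

When $u_{t-1}>\theta$, use $x=(0,0,s_{t-1})$. The residual is at most
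$\E[|\Delta s_t|\mid\cF_{t-1}]$. By Cauchy--Schwarz these steps contribute at
most $\sqrt\nu$, where $\nu=\sum_t\Pp(u_{t-1}>\theta)$. Since $c(u_t)$ is a
submartingale, $T\E c(u_T)\ge c(\theta)\nu$. Maximizing over $\nu$ gives
\[
  V_T(\phi_T)\le\frac1\theta+2T\theta^2+\frac1{4c(\theta)}.
\]
Take $\theta=2\alpha_{k+1}=2\alpha_k^4$. The slope of $c$ on
$[\alpha_{k+1},\alpha_k]$ is at least $\alpha_k^2$, so $c(\theta)\ge\alpha_k^6$.
For $T=\alpha_k^{-14}$ we obtain $V_T(\phi_T)\le9\alpha_k^{-6}=9T^{3/7}$.
\end{proof}

\section{Conclusion}

Up to $o(\sqrt T)$, the value of a bi-affine repeated game with a convex
Lipschitz loss is determined by the means and covariances of its payoffs,
through equation \eqref{eq:pde}. Symmetry or continuity of the responses turns
this approximation into a sharp constant. Without such a condition the
normalized value can oscillate, and the Brownian value oscillates with it.

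Two questions are not settled here. We have not proved that the constant exists
for every polyhedral target in a finite game, or that the error term converges
in every Aumann--Maschler game with three or more states. The proof also uses
convexity of the loss and affine dependence on the agent's action. It therefore
does not cover tail probabilities, or the additional noise from sampling the
agent's pure actions in an approachability game.

\section{Disclosure}

This paper, including its proofs, was produced by an AI system. It has not been
independently refereed.

\appendix
\section{Auxiliary Estimates}

\subsection{Truncation by conditional expectation}\label{app:trunc}

Let $\xi$ be centered and $K>0$. We construct, on an enlarged finite space, a
conditional expectation $\xi^\circ$ of $\xi$ with
\[
  |\xi^\circ|\le K,\qquad \E|\xi-\xi^\circ|\le4\E|\xi|^2/K.
\]
Put $p=\E|\xi|^2/K^2$. If $p=0$ or $p\ge1$, take $\xi^\circ=0$. Otherwise let
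$A$ be the union of $\{|\xi|>K\}$ and an independent event of probability $p$.
Set $\xi^\circ=\xi$ off $A$ and $\xi^\circ=\E[\xi\mid A]$ on $A$. Since $\xi$ is
centered,
\[
  \E[\xi\mathbf 1_A]=(1-p)\,\E[\xi\mathbf 1\{|\xi|>K\}],
\]
which has norm at most $pK$. As $\Pp(A)\ge p$, we get $|\xi^\circ|\le K$.
Finally, $\E|\xi|\le K$, so
$\E|\xi-\xi^\circ|\le2\E[|\xi|\mathbf 1_A]\le2(pK+p\E|\xi|)\le4pK$.

\subsection{Variation of a martingale near a point}\label{app:local}

Let $w_0,\dots,w_n$ be a martingale in the unit ball, and fix $w^*$ and
$\eps>0$. We show that, for an absolute constant $C$,
\[
  \sum_{k=1}^n\E\bigl[\mathbf 1\{|w_{k-1}-w^*|<\eps\}\,|\Delta w_k|\bigr]
  \le C(\sqrt{n\eps}+1).
\]
The function $\chi(w)=(\eps^2+|w-w^*|^2)^{1/2}$ is convex and $1$-Lipschitz.
Within distance $2\eps$ of $w^*$, its Hessian is at least
$5^{-3/2}\eps^{-1}I$. So for $|w-w^*|<\eps$ and an absolute constant $c>0$,
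\[
  \chi(w+u)-\chi(w)-\ip{\nabla\chi(w)}u\ge c\min\{|u|^2/\eps,\,|u|\}.
\]
The left side is nonnegative for all $w$. Along the martingale its expectations
sum to $\E\chi(w_n)-\E\chi(w_0)\le2$. Among the steps that start within $\eps$
of $w^*$, those longer than $\eps$ therefore contribute at most $2/c$. By
Cauchy--Schwarz, the others contribute at most $\sqrt{2n\eps/c}$.

\end{document}
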